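# HOW MANY COEFFICIENTS DOES A REAL-TIME DENSITY ESTIMATE NEED? THE MINIMAX RATE OF LOCAL LINEAR EXPANSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider univariate density estimates that are linear expansions in functions supported on intervals, in which a new sample updates at most $W$ coefficients and an evaluation reads at most $L$. We determine, up to constant factors, their smallest worst-case mean integrated squared error from $N$ samples, on Sobolev classes of integer order and for band-limited densities. In the band-limited case it is $N^{-1}+(NW)^{-1+3^{-L}}$. A single update per sample thus suffices to replace the rate $N^{-1+1/(2L+1)}$ of order-$L$ shift-invariant estimates by $N^{-1+1/3^L}$.

We also show that, for band-limited densities and fixed $W$, the parametric rate $1/N$ costs $\log_3\log N+O(1)$ reads, and that order $\log\log N$ remains necessary when the supports are arbitrary sets.

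## 1. INTRODUCTION

A density estimate that follows a stream of samples has two running costs: the number $W$ of coefficients that a sample modifies, and the number $L$ that an evaluation reads. Blu and Unser [1] showed that shift-invariant expansions keep both costs bounded, and they computed the resulting error. A generator of approximation order $L$ gives a mean integrated squared error (MISE) of order $N^{-2L/(2L+1)}$. Such a generator needs a support of length at least $L$ [2], and hence $L$ reads. The same exponent governs histograms ($L=1$), frequency polygons ($L=2$) [3] and histosplines [4]. Interpolated kernel estimates [5, 6] likewise spend one read per order of accuracy.

In this paper, we ask whether this is the best use of $L$ reads. It is not. Among linear expansions in functions supported on intervals, the minimax MISE for densities of integer Sobolev smoothness $s\ge L$ is of order

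$$N^{-\frac{2s}{2s+1}}+(NW)^{-\theta},\qquad \theta=\frac{2s}{2s+1}\left(1-\frac{\binom{s-1}{L}}{\binom{3s}{L}}\right).\tag{1}$$

For band-limited densities ($s=\infty$), the two exponents become $1$ and $\theta=1-3^{-L}$.

The first term of (1) is the classical minimax rate [7]. To our knowledge the second is new, both as an upper and as a lower bound, for $2\le L<s$. Counting reads and writes in a linear scheme goes back to Fredman's work on partial sums [8], and trade-offs between memory and time are known for kernel sketches [9]. Our construction borrows from multilevel Monte Carlo the idea that small corrections need few samples [10], and it draws the level at random as in [11]. Our lower bound uses Wronskians to count zeros, in the manner of [12, 13].

## 2. DESCRIPTION

Let $x_1,\dots,x_N$ be independent samples of a density $p$ on $\mathbb R$. We study the estimates

$$p_{\rm est}(x)=\sum_n c_n\varphi_n(x),\qquad c_n=\frac1N\sum_{i=1}^N\tilde\varphi_n(x_i,u_i).\tag{2}$$

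Here $n$ ranges over a countable set, and the $u_i$ are independent uniform seeds in $[0,1)$, independent of the samples. The real measurable functions $\varphi_n,\tilde\varphi_n$ may depend on $N$, but not on $p$. We call (2) a *$(W,L)$-scheme* if

- for every $(y,u)$, at most $W$ of the numbers $\tilde\varphi_n(y,u)$ are nonzero;
- each $\varphi_n$ vanishes outside an interval $I_n$, and each $x$ lies in at most $L$ of these intervals.

The scheme is *deterministic* if it ignores the seeds. The estimate of [1] is a deterministic $(W,L)$-scheme when its two generators have supports of lengths $W$ and $L$. We write $K_x(y,u)=\sum_n\tilde\varphi_n(y,u)\varphi_n(x)$.

Let $\|\cdot\|$ be the norm of $\mathbf L^2(\mathbb R)$. For an integer $s\ge1$, let $\mathcal P_s$ be the set of densities with $\|p^{(s)}\|\le1$. Let $\mathcal P_\infty$ be the set of densities whose Fourier transform is supported in $[-1,1]$. Other bounds reduce to these by dilation. Since $|\hat p|\le1$, every $p\in\mathcal P_s$ satisfies $\|p^{(k)}\|\le2$ for $k\le s$. The letters $c,C$ denote positive absolute constants.

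Fix $1\le L\le s\le\infty$, and put $M=NW$ and $\eta_*=M^{-\theta/2}$. For $0\le k\le L$, define

$$r_k=\prod_{i=k}^{L-1}\frac{s-1-i}{3s-i},\qquad h_k=M^{-\frac{1-r_k}{2s+1}},\qquad \Delta_k=h_kM^{-r_k},\qquad \delta_k=\prod_{m<k}\Delta_m .$$

For $s=\infty$, this means $r_k=3^{k-L}$ and $h_k=1$. We have $\theta=\frac{2s}{2s+1}(1-r_0)$, and

$$\Delta_L\le\dots\le\Delta_0\le h_0\le\dots\le h_L=1.$$

These parameters satisfy

$$\delta_kh_k^{-k}=\eta_*\sqrt{M\Delta_k},\qquad\text{and}\quad \sqrt{M\Delta_k}=h_k^{-s}\ \text{ if } s<\infty.\tag{3}$$

The second identity is immediate. For finite $s$, the first holds at $k=0$ and propagates because $(3s-k)r_k=(s-1-k)r_{k+1}$. For $s=\infty$, both of its sides equal $M^{(r_0-r_k)/2}$. In particular, $\delta_L=\eta_*$.

We now describe our scheme, under the assumption $W\le M^{r_0}$. This assumption gives $W\Delta_k\le h_k$.

*Evaluation.* For $0\le k<L$, let $d_k$ be the power of two in $(\Delta_k/2,\Delta_k]$. The cells of level $k$ are the intervals $[nd_k,(n+1)d_k)$, and there is one coefficient for each cell of each level. Given a cell $I$ of level $k$, let $z_0,\dots,z_k$ be the left endpoints of the cells of levels $0,\dots,k$ that contain it. We set

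$$\varphi_I(x)=\mathbf 1_I(x)\prod_{m<k}(x-z_m),\qquad\text{so that } |\varphi_I|\le\delta_k .$$

An evaluation reads one coefficient per level.

*Update.* Fix $\chi$ such that $\hat\chi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\chi_k(x)=h_k^{-1}\chi(x/h_k)$, and let

$$g_I(y)=\chi_k(\cdot-y)[z_0,\dots,z_k]$$

be the divided difference, with repeated nodes allowed.

From the seed, draw a level $k\ge0$ with probability $2^{-k-1}$, and an independent uniform $v\in(0,1)$. If $k\ge L$, do nothing. Otherwise, the sample $y$ selects the cells of level $k$ that contain the points

$$y+h_k\tan\Big(\pi\frac{l+v}{W}-\frac\pi2\Big),\qquad l=0,\dots,W-1 .$$

These points are at least $\pi h_k/W>d_k$ apart, so they lie in distinct cells. A cell $I$ of level $k$ is therefore selected with probability

$$\sigma_I(y)=2^{-k-1}W\int_I\psi_k(t-y)\,dt,\qquad \psi_k(t)=\frac{h_k}{\pi(h_k^2+t^2)} .$$

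We set $\tilde\varphi_I(y,u)=g_I(y)/\sigma_I(y)$ if $I$ is selected, and $0$ otherwise.

The number 3 arises as follows. The correction at level $k$ has size $\delta_k$, so its variance carries a factor $\delta_k^2$. It can therefore be tabulated on a grid whose step is proportional to $\delta_k^2$, which leaves an error proportional to $\delta_k^3$.

## 3. MAIN RESULTS

**Theorem 1** *For all $N,W\ge1$ and $1\le L\le s\le\infty$, there is a deterministic $(W,L)$-scheme such that*

$$\sup_{p\in\mathcal P_s}\mathcal E\{\|p-p_{\rm est}\|^2\}\le C\big(N^{-\frac{2s}{2s+1}}+(NW)^{-\theta}\big).$$

*Proof:* If $W>(NW)^{r_0}$, replace $W$ by the largest integer $W'\ge1$ with $W'\le(NW')^{r_0}$. Then $(2NW')^{1-r_0}>N$, so that $(NW')^{-\theta}\le2N^{-2s/(2s+1)}$. It thus suffices to show that the scheme of Section 2 has MISE at most $C\eta_*^2$, and then to remove its seeds.

*Variance.* Fourier inversion gives $(1+t^2)|\chi^{(k)}(t)|\le C3^k$. The nodes $z_m$ and the cell $I$ lie in a single cell of level 0, of length at most $h_k$. On that cell, $\psi_k(\cdot-y)$ varies by a factor of at most 3. The mean value theorem for divided differences gives

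$$|g_I(y)|\le C\frac{3^k}{k!}h_k^{-k}\psi_k(t-y)\qquad(t\in I).\tag{4}$$

Since $6^k/k!$ is bounded, we get $|\tilde\varphi_I|\le Ch_k^{-k}/(Wd_k)$. The selected cells are disjoint. Hence, by (3), for every $(y,u)$,

$$\int K_x(y,u)^2\,dx\le C\,\frac{\delta_k^2h_k^{-2k}}{Wd_k}\le 2CN\eta_*^2 ,\tag{5}$$

where $k$ is the level drawn. The integrated variance of $p_{\rm est}$ is thus at most $2C\eta_*^2$.

*Bias.* We have $\mathcal E\{c_I\}=(\chi_k*p)[z_0,\dots,z_k]$. Put $f_k=p-\chi_k*p$, and let $z_0,\dots,z_{L-1}$ be the nodes attached to $x$. For almost every $x$, Newton's interpolation formula gives

$$p(x)-\mathcal E\{p_{\rm est}(x)\}=\sum_{k<L}f_k[z_0,\dots,z_k]\prod_{m<k}(x-z_m)+p[z_0,\dots,z_{L-1},x]\prod_{m<L}(x-z_m).$$

If $s=\infty$, all $f_k$ vanish. Otherwise $\|f_k^{(i)}\|\le h_k^{s-i}$ for $i\le s$. On each cell $J$ of level 0, we use the inequality

$$|J|\sup_J|f|^2\le2\int_J|f|^2+2|J|^2\int_J|f'|^2 .$$

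By (3), the term of index $k$ then has norm at most

$$\frac{\sqrt2\,\delta_k}{k!}\big(\|f_k^{(k)}\|+d_0\|f_k^{(k+1)}\|\big)\le\frac{3\,\delta_kh_k^{s-k}}{k!}=\frac{3\eta_*}{k!}.$$

The last term equals

$$\big(p[z_1,\dots,z_{L-1},x]-p[z_0,\dots,z_{L-1}]\big)\prod_{1\le m<L}(x-z_m).$$

Both divided differences are values of $p^{(L-1)}/(L-1)!$ in the cell $J\ni x$ of level 0. This term is therefore at most $d_1\cdots d_{L-1}\int_J|p^{(L)}|$ in absolute value, and its norm is at most $\delta_L\|p^{(L)}\|\le2\eta_*$. Altogether, the bias has norm at most $(3e+2)\eta_*$.

*Seeds.* Partition $\mathbb R$ into intervals $Q$ of length $\kappa$. Let $T$ map each $Q$ into $Q\times[0,1)$, carrying Lebesgue measure to Lebesgue measure; separating the even and odd binary digits does this. Replace $\tilde\varphi_I$ by $\tilde\varphi_I\circ T$. The update cost and (5) are pointwise bounds, so they persist.

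The old and new operators $p\mapsto\mathcal E\{p_{\rm est}\}$ agree on functions that are constant on each $Q$. Both are bounded on $\mathbf L^2$, uniformly in $\kappa$, by Schur's test. Indeed, $\sup_{y,u}\int|K_x|\,dx$ is finite, and so is $\sup_x\iint|K_x|\,dy\,du$ by (4). Every $p\in\mathcal P_s$ is within $\kappa\|p'\|\le2\kappa$ of a function that is constant on each $Q$. For small $\kappa$, the bias therefore changes by at most $\eta_*$. □

The exponent can also be written as the telescoping sum

$$\theta=2\sum_{k=1}^L\ \prod_{i=0}^{k-1}\frac{s-i}{3s-i}.$$

It equals $2L/(2L+1)$ at $s=L$, and it increases strictly with $s$ when $L\ge2$. Table 1 gives some values. The finest step satisfies $\Delta_{L-1}\ge M^{-1/3}$, so each level has at most $2M^{1/3}$ coefficients per unit length.

| Reads $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Shift-invariant estimate of order $L$ [1] | 2/3 | 4/5 | 6/7 | 8/9 |
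| Theorem 1, $s=4$ | 2/3 | 28/33 | 146/165 | 8/9 |
| Theorem 1, $s=\infty$ | 2/3 | 8/9 | 26/27 | 80/81 |

**Table 1.** Decay exponent of the MISE for fixed $W$.

To show that these exponents cannot be improved, we need two lemmas. The first holds for any space of polynomials.

**Lemma 1** *Let $1\le d\le k$, and let $U$ be a $d$-dimensional space of complex polynomials of degree at most $k$. Put $\Lambda_k=(4k^2)^{2k^3+2}$. There is a set $Z$ of at most $k^3$ points with the following property. If $\rho>0$ and $\operatorname{dist}(\zeta,Z)\ge\Lambda_k\rho$, then every nonzero $P\in U$ has at most $d-1$ zeros, counted with multiplicity, in the disc $|z-\zeta|\le\rho$.*

*Proof:* Let $P_1,\dots,P_d$ be a basis of $U$. Consider the Wronskians $A_i=\operatorname{Wr}(P_1,\dots,P_i)$ and $B_i=\operatorname{Wr}(P_1,\dots,P_i,P)$, with $A_0=1$ and $B_0=P$. Let $Z$ be the set of zeros of $A_1,\dots,A_d$, and let $l\le d$ be the first index with $B_l\equiv0$. All these polynomials have degree at most $k^2$. We may take $\zeta=0$. Jacobi's identity for Wronskians gives

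$$\frac{zB_{i-1}'}{B_{i-1}}-\frac{zA_i'}{A_i}=\frac{zA_{i-1}B_i}{A_iB_{i-1}},\qquad1\le i\le l.\tag{6}$$

Put $\lambda=4k^2$. The polynomials $B_0,\dots,B_{l-1}$ have at most $k^3$ zeros in all. Hence one of the annuli $\lambda^{2q}\rho<|z|<\lambda^{2q+2}\rho$, $0\le q\le k^3$, contains none of them. Let $\Gamma$ be the circle $|z|=\lambda^{2q+1}\rho$, and let $b_i$ be the number of zeros of $B_i$ inside $\Gamma$.

On $\Gamma$, the fraction $z/(z-w)$ is within $1/(\lambda-1)$ of $1$ for an inner zero $w$, and within $1/(\lambda-1)$ of $0$ for an outer zero. All points of $Z$ are outer. The left side of (6) is therefore within $2k^2/(\lambda-1)<1$ of $b_{i-1}$.

For $i=l$, this gives $b_{l-1}=0$. For $i<l$ and $b_{i-1}\ge1$, the function (6) has winding number zero on $\Gamma$, so $b_i=b_{i-1}-1$. Hence $b_0\le l-1\le d-1$. □

Now consider any $(W,L)$-scheme whose MISE is at most $\eta^2$ throughout $\mathcal P_s$. We test it on perturbations of

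$$p_0(x)=\frac1{8\pi}\Big(\frac{\sin(x/8)}{x/8}\Big)^2 .$$

This density satisfies $\hat p_0(\xi)=0$ for $|\xi|\ge1/4$, $\|p_0\|\le1/2$, and $p_0\ge1/26$ on $[0,1]$. Let $\mathcal E_0$ denote the expectation when $y$ has density $p_0$ and $u$ is an independent uniform seed.

For $\xi\ge1/4$, put $a(\xi)=\min\{1,(\xi+1/4)^{-s}\}$. When $s=\infty$, we only use $\xi\le3/4$ and put $a(\xi)=1$. The functions $p_0(x)(1\pm a(\xi)\cos\xi x)$ and $p_0(x)(1\pm a(\xi)\sin\xi x)$ belong to $\mathcal P_s$. Their biases have norm at most $\eta$. Taking differences gives, with $j^2=-1$,

$$\int\big|\mathcal E_0\{K_xe^{j\xi y}\}-p_0(x)e^{j\xi x}\big|^2dx\le\frac{2\eta^2}{a(\xi)^2}.\tag{7}$$

We also have $\int\operatorname{Var}_0K_x\,dx\le N\eta^2$. The functions $e^{j\xi y}$, $\xi\in\frac14\mathbb Z$, are orthonormal for $\mathcal E_0$. By Bessel's inequality and (7), each positive $\xi\in\frac14\mathbb Z$ with $a(\xi)\ge\sqrt8\,\eta/\|p_0\|$ contributes at least $\|p_0\|^2/4$ to this integral. If $\eta\le\|p_0\|/\sqrt8$, there are at least $c\eta^{-1/s}$ such $\xi$. In all cases we obtain the classical bound, and hence a bound on the second moment:

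$$\eta^2\ge cN^{-\frac{2s}{2s+1}},\qquad\int\mathcal E_0\{K_x^2\}\,dx\le CN\eta^2 .\tag{8}$$

Give the coefficient $n$ the weight $w_n=W^{-1}\mathcal E_0\{\mathbf 1_{\tilde\varphi_n\ne0}\}$. The limit on updates implies $\sum_nw_n\le1$. Discard the coefficients of weight zero, and number the others so that $w_1\ge w_2\ge\cdots$.

Let $n_0(x)<n_1(x)<\cdots$ be the indices $n$ with $x\in I_n$. We call $(n_0(x),\dots,n_{m-1}(x))$ the *prefix* of $x$ of length $m$. Put $t_m(x)=w_{n_m(x)}$, with $t_m(x)=0$ once the list is exhausted. Then $t_m(x)$ is nonincreasing in $m$, and $t_L(x)=0$.

The next lemma says that if the first $k$ coefficients read at $x$ are updated often, then the remaining ones cannot all be updated very rarely.

**Lemma 2** *Let $k\ge0$ and $\omega,\nu>0$, with $k\omega\le1/2$ if $s=\infty$. Put $a=a(1/4+k\omega)$. The points $x\in[0,1]$ that satisfy both*

$$\sum_{m\ge k}t_m(x)\le\nu\qquad\text{and}\qquad\prod_{m<k}\min\{1,\omega t_m(x)\}>C_k\,\eta\Big(\sqrt{M\nu}+\frac1a\Big)\tag{9}$$

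*form a set of measure at most $2^{-k-2}$. Here $C_k=e^{A(k+1)^5}$, and $A$ is an absolute constant.*

*Proof:* Let $D=C2^k$ with $C$ large enough. By (7), (8) and Markov's inequality, outside a set of measure $2^{-k-3}$ we have

$$\mathcal E_0\{K_x^2\}\le D^2N\eta^2,\qquad\big|\mathcal E_0\{K_xe^{j\xi y}\}-p_0(x)e^{j\xi x}\big|\le D\eta/a,\tag{10}$$

for all $\xi=1/4+l\omega$, $0\le l\le k$. Let $X$ be the set of $x\in[0,1]$ that satisfy (9), (10) and $\max_n|\varphi_n(x)|\le B$. It suffices to prove $|X|\le2^{-k-3}$ for every finite $B$. Each point of $X$ has a prefix of length $k$.

*Step 1: elimination.* For $m=k,\dots,0$ and $x\in X$, we construct functions $F_{m,x}(y,u)$ with two properties:

1. $\mathcal E_0\{F_{m,x}^2\}^{1/2}\le3^{k-m}D\eta\sqrt N$.
2. Outside an event of probability at most $2^{k-m}W\nu$, the function $F_{m,x}$ is a linear combination of $\tilde\varphi_{n_0(x)},\dots,\tilde\varphi_{n_{m-1}(x)}$, with coefficients that are bounded on $X$.

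By (9) and (10), we can start with $F_{k,x}=K_x$. Given $F_{m,x}$ with $m\ge1$, let $b(x)$ be its coefficient of $\tilde\varphi_{n_{m-1}(x)}$. Group the points of $X$ by their prefix $S$ of length $m$. In each group, choose $x_S$ such that $|b(x_S)|$ is at least half the supremum of $|b|$ over the group. Put

$$G_S=F_{m,x_S},\qquad F_{m-1,x}=F_{m,x}-\frac{b(x)}{b(x_S)}\,G_S,$$

with $0/0=0$. The multiplier is at most 2 in absolute value, so both properties pass from $m$ to $m-1$.

Let $S_1,\dots,S_k$ be the prefixes of $x$. Then $K_x-F_{0,x}$ lies in the span of $G_{S_1},\dots,G_{S_k}$. Moreover, $F_{0,x}$ vanishes outside an event of probability at most $2^kW\nu$. The Cauchy–Schwarz inequality gives

$$\mathcal E_0\{|F_{0,x}|\}\le5^kD\eta\sqrt{M\nu}.\tag{11}$$

*Step 2: a small polynomial.* Let $U_\emptyset$ be the space of complex polynomials of degree at most $k$. For each prefix $S$ of length $m\le k$ that occurs in $X$, choose recursively a space $U_S$ of dimension $k+1-m$. We take it inside the space of the preceding prefix, and such that

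$$\mathcal E_0\{G_S\,e^{jy/4}P(e^{j\omega y})\}=0\qquad(P\in U_S).$$

For $x\in X$, take $P\in U_{S_k}$ whose coefficients have $\ell^1$ norm 1, and put $\zeta=e^{j\omega x}$. Since $|P|\le1$ on the unit circle, (10) and (11) give

$$|P(\zeta)|\le26\cdot5^kD\eta\big(\sqrt{M\nu}+1/a\big).\tag{12}$$

For $k=0$ we have $|P(\zeta)|=1$, so $X$ is empty when $A$ is large. From now on, let $k\ge1$.

*Step 3: its zeros.* Let $Z_S$ be the set that Lemma 1 attaches to $U_S$, and let $w_S$ be the weight of the last index of $S$. Put

$$\rho_S=\kappa\min\{1,\omega w_S\},\qquad\kappa=\frac{2^{-k-3}}{20k^4\Lambda_k}.$$

Call $x$ *exceptional* if $\operatorname{dist}(e^{j\omega x},Z_S)<\Lambda_k\rho_S$ for one of its prefixes $S=S_1,\dots,S_k$.

Suppose that $x\in X$ is not exceptional. For each $m$, the polynomial $P\in U_{S_m}$ then has at most $k-m$ zeros within distance $\rho_{S_m}$ of $\zeta$. The normalization of $P$ implies

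$$|P(\zeta)|\ge\prod_{P(z)=0}\frac{|\zeta-z|}{1+|z|}\ge3^{-k}\prod_{P(z)=0}\min\{1,|\zeta-z|\}\ge3^{-k}\prod_{m=1}^k\rho_{S_m}.$$

The last step follows by ordering the zeros by their distance from $\zeta$. This contradicts (9) and (12) as soon as $C_k\ge26\cdot5^kD(3/\kappa)^k$, which holds for a suitable absolute $A$. Thus every point of $X$ is exceptional.

*Step 4: counting.* Fix $m$. The points of $[0,1]$ with a given prefix $S$ of length $m$ form a finite union of intervals. Let $J$ run over the maximal such intervals of positive length, for all $S$, and put $w_J=w_S$. Only countably many points with such a prefix are left out.

Let $\tau>0$, and let $Q$ be the number of weights $w_n\ge\tau$. A prefix with $w_S\ge\tau$ is determined by membership in $I_1,\dots,I_Q$. The endpoints of these intervals cut $[0,1]$ into at most $2Q+1$ pieces. Hence at most $3Q$ intervals $J$ have $w_J\ge\tau$. Integrating over $\tau$ gives

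$$\sum_Jw_J\le3\sum_nw_n\le3 .$$

A disc of radius $t$ meets the unit circle in an arc of length at most $2\pi t$. The points of $J$ that $S$ makes exceptional therefore have measure at most

$$k^3\Lambda_k\rho_S\Big(|J|+\frac{2\pi}\omega\Big)\le k^3\Lambda_k\kappa\,(|J|+2\pi w_J).\tag{13}$$

Summing over $J$ and $m$, we get $|X|\le(1+6\pi)k^4\Lambda_k\kappa\le2^{-k-3}$. □

**Theorem 2** *Let $N,W\ge1$ and $1\le L\le s\le\infty$. Every $(W,L)$-scheme, deterministic or not, satisfies*

$$\sup_{p\in\mathcal P_s}\mathcal E\{\|p-p_{\rm est}\|^2\}\ge c_s\big(N^{-\frac{2s}{2s+1}}+(NW)^{-\theta}\big),$$

*where $c_s>0$ depends only on $s$. In particular, $c_\infty$ does not depend on $L$.*

*Proof:* By (8), it remains to bound $\eta$ below by a multiple of $\eta_*$. We apply Lemma 2 once for each $k=0,\dots,L$. The resulting sets have total measure less than $1/2$, so we can fix $x\in[0,1]$ outside all of them.

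*The case $s<\infty$.* Use $\omega=1/h_k$ and $\nu=L\Delta_k$. Let $k$ be the first index with $t_k(x)<\Delta_k$; it exists because $t_L(x)=0$. The first condition in (9) holds, so the second fails. For $m<k$, we have $\min\{1,\omega t_m(x)\}\ge\Delta_m/h_k$. Also $1/a\le(k+1)^sh_k^{-s}$. By (3),

$$\eta_*h_k^{-s}=\delta_kh_k^{-k}\le C_k\,\eta\,\big(\sqrt L+(k+1)^s\big)h_k^{-s}.$$

Since $k\le L\le s$, this is the required bound.

*The case $s=\infty$.* If $\Delta_0>1/4$, then $\eta_*^2<4/N$ and (8) suffices. Otherwise, put $\tau_m=e^{2^m}\Delta_m$. Since $\Delta_m=\Delta_0^{3^m}$, we have $\tau_{m+1}\le\tau_m/4$. Use $\omega=1/(2k+2)$ and $\nu=2\tau_k$, so that $a=1$.

Choose $k\in\{0,\dots,L\}$ to maximize $\prod_{m<k}t_m(x)/\tau_m$. The maximum is at least 1. For $k\le m<L$, maximality gives

$$t_m^{\,m-k+1}\le t_k\cdots t_m\le\tau_k\cdots\tau_m,$$

whence $t_m\le2^{k-m}\tau_k$. The first condition in (9) thus holds, and the second fails. As $M\Delta_k\ge1$, we obtain

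$$(2k+2)^{-k}e^{2^k-1}\delta_k\le3C_k\,\eta\,e^{2^{k-1}}\sqrt{M\Delta_k}.$$

By (3), this gives $\eta_*\le3C_k(2k+2)^ke^{1-2^{k-1}}\eta$. The factor in front of $\eta$ is bounded uniformly in $k$. □

Theorems 1 and 2 establish (1). They also tell us when the limits on reads and updates cost nothing in rate.

**Corollary 1** *Consider $(W,L)$-schemes as $N\to\infty$.*

*(i) For fixed $L\le s<\infty$, the rate $N^{-2s/(2s+1)}$ is attainable on $\mathcal P_s$ if and only if $W$ is at least of order $N^{r_0/(1-r_0)}$, where $r_0=\binom{s-1}{L}/\binom{3s}{L}$. With $W$ bounded, $s$ reads are necessary and sufficient.*

*(ii) Fix $W$ and a sufficiently large constant $B$. The least $L$ for which the MISE can be at most $B/N$ throughout $\mathcal P_\infty$ is $\log_3\log N+O(1)$.*

*Proof:* For (i), compare the two terms of (1), and note that $r_0=0$ exactly when $L=s$. For (ii), if $3^L\ge\log(NW)$, then $(NW)^{-\theta}\le e/N$ and Theorem 1 applies. Conversely, Theorem 2 forces $(NW)^{3^{-L}}\le BW/c_\infty$. □

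A fixed generator of order $L$ cannot reach the parametric rate, and raising $L$ closes the gap in the exponent only like $1/(2L+1)$. The gain in (ii) comes from using a different step at each level.

The assumption that the $I_n$ are intervals entered the lower bound only in Step 4. Without it, we obtain a weaker bound that still has the same order in (ii).

**Theorem 3** *Allow the $I_n$ to be arbitrary measurable sets, with each $x$ in at most $L$ of them. Let $q_0=1$, $q_1=3$ and $q_{k+1}=4q_k-q_{k-1}$. Then every estimate (2) with at most $W$ updates per sample satisfies*

$$\sup_{p\in\mathcal P_\infty}\mathcal E\{\|p-p_{\rm est}\|^2\}\ge e^{-CL^5}(NW)^{-1+1/q_L}.$$

*For fixed $W$, the rate $1/N$ therefore requires $L\ge(1-o(1))\log_{2+\sqrt3}\log N$.*

*Proof:* In Lemma 2, take $\omega=1/(2k+2)$, and redefine $\rho_S=\kappa\omega\prod_{n\in S}w_n$. Over the prefixes of a given length, the products $\prod_{n\in S}w_n$ sum to at most 1. We can therefore replace Step 4 by the left side of (13), applied with $J=[0,1]$ for every $S$. The lemma then holds with $\prod_{m<k}(\omega\,t_0\cdots t_m)$ as the product in (9).

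Apply it for $k=0,\dots,L$ with $\nu=LM^{-q_k/q_L}$, and fix $x$ outside the resulting sets. Let $k$ be the first index with $t_k(x)<M^{-q_k/q_L}$. The recurrence is equivalent to $q_k=1+2\sum_{m<k}(k-m)q_m$. We thus get

$$(2k+2)^{-k}M^{-\frac{q_k-1}{2q_L}}\le2\sqrt L\,C_k\,\eta\,M^{\frac12-\frac{q_k}{2q_L}},$$

which is the first claim. The second follows because $q_L$ is of order $(2+\sqrt3)^L$. □

## 4. CONCLUSION

We have determined how the sample size, the update cost and the evaluation cost jointly limit the accuracy of linear density estimates with interval supports. As soon as $L\ge2$ and the smoothness exceeds $L$, a shift-invariant estimate of order $L$ does not achieve the best rate for its cost. A Newton expansion on rapidly refined grids does.

Our results give rates rather than sharp constants. The optimal scheme is tuned to $N$ and $s$, and it need not be continuous, positive or exactly normalized. The lower bounds concern the additive updates (2), and do not cover algorithms that periodically rebuild their tables. For supports that are not intervals, we have not decided where the truth lies between $3^L$ and $q_L$.
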